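# Asymmetric Separation by a Race Between Two Clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Didelez (2006) showed that the pairwise and global dynamic Markov properties of a local independence graph are equivalent, so that δ-separation implies local independence. We give a short direct proof. A δ-separation splits the relevant processes into two groups that interact only through observed events. Each observed event is the winner of a race between the groups, and learning the winner of a race between independent competitors leaves them independent. The proof uses no graphoid properties, no induction over the graph and no likelihood. It does not require intensities to exist.

## 1 INTRODUCTION

Local independence (Schweder, 1970; Aalen, 1987) expresses that the past of one process does not help to predict the next instant of another. A local independence graph records these relations when all processes are observed. The main theorem of Didelez (2006, Theorem 4.14) states that an asymmetric criterion, δ-separation, identifies relations that hold when some processes are hidden.

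The original proof is in Didelez (2000), and Didelez (2008) gives it for processes with intensities. It adapts the induction known from undirected graphs. Its case analysis rests on two lists of asymmetric graphoid properties, one for local independence and one for δ-separation, and on restricted forms of right decomposition that need proofs of their own. Mogensen et al. (2018) give abstract graphoid conditions for the global Markov property and apply them to event processes and diffusions. Conditional independences between whole histories follow from a factorization of the likelihood (Didelez, 2008); see also Niemiro (2024), who treats independence of future and past in continuous time Bayesian networks. Boeken and Mooij (2026) derive Markov properties for stochastic differential equations, where independent driving noises are part of the model.

An example shows the idea of our proof. The wear of a machine causes faults. Faults prompt repairs and add to the backlog of a workshop, as do orders from other customers. The backlog delays repairs, and repairs reduce the wear. Suppose that wear and backlog are hidden. Do past orders help to predict faults, given past faults and repairs? The machine and the workshop are like two parties with private random numbers, who exchange faults and repairs as public messages. We show that their random numbers stay independent given the messages, so the answer is no.

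The ingredients are familiar from other subjects. Independence given the messages is the rectangle property of communication protocols (Kushilevitz and Nisan, 1997). Our clocks are the independent latent times of competing risks (Tsiatis, 1975), kept between events as in the next reaction method of Gibson and Bruck (2000). Cutting a graph into two sides is the usual way to pass from factorization to the global Markov property (Lauritzen, 1996). Our contribution is to combine these ideas into a direct proof of the theorem.

Sections 2 and 3 give the definitions and the textbook facts that we use. Section 4 contains the proof and Section 5 discusses it. The Appendix deals with a degenerate case in the wording of the definitions.

## 2 LOCAL INDEPENDENCE

### 2.1 MULTI-STATE PROCESSES

Let $V$ be finite and let $\mathbf Y=(Y_k)_{k\in V}$ be a right-continuous process with finitely many states and finitely many jumps in bounded time. We take time to be $[0,\infty)$; a bounded interval reduces to this by freezing the process or rescaling time. The initial states $Y_k(0)$ are fixed, as for counting processes, or more generally independent. The completed filtration generated by $\mathbf Y_A$ is $\mathcal F^A$, and indistinguishable processes are identified.

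Each jump is an *event*. Its *mark* $e$ names the component and the transition. Let $N_e$ count the events with mark $e$, and let $\Lambda_e$ be its $\mathcal F^V$-compensator. We write $\Lambda_k$ for the collection of compensators belonging to component $k$.

As in Didelez (2006, Section 2.2), different components never jump together and their martingales $M_e=N_e-\Lambda_e$ are orthogonal. In the absence of common jumps, $\langle M_e,M_{e'}\rangle=-\sum\Delta\Lambda_e\,\Delta\Lambda_{e'}$ (Andersen et al., 1993, Section II.4). So orthogonality means that

$$\Lambda_j\text{ and }\Lambda_k\text{ have no common atom for } j\ne k. \tag{1}$$

A compensator is characterized by predictability and by the identity $\mathbb E\int f\,dN_e=\mathbb E\int f\,d\Lambda_e$ for predictable $f\ge0$. This gives the *restriction rule*: a compensator remains one in every smaller filtration for which it is predictable and $N_e$ is adapted.

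**Definition 2.1** *Local independence*
For disjoint $A,B,C\subset V$ we write $A\not\to B\mid C$ if the $\mathcal F^{A\cup B\cup C}$-compensators of the components in $B$ are $\mathcal F^{B\cup C}$-predictable.

The theorem assumes condition (9) of Didelez (2006), namely

$$\mathcal F^A_t\cap\mathcal F^B_t=\mathcal F^{A\cap B}_t\qquad\text{for all }A,B\subset V\text{ and all }t. \tag{2}$$

Didelez's definition asks for adapted compensators where ours asks for predictable ones. The two agree for continuous compensators, and more generally whenever no jump is *certain in advance*, that is, whenever $\sum_e\Delta\Lambda_e<1$ (Lemma A.1). If such certain jumps occur, the theorem with "adapted" is false (Example A.2). In that degenerate case only, we also read (2) as a condition on the predictable σ-fields. In either case, (2) ensures that a compensator which is predictable for both $\mathcal F^A$ and $\mathcal F^B$ is predictable for $\mathcal F^{A\cap B}$.

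### 2.2 HAZARDS

An *alarm* $X$ consists of a random time $\sigma\in(0,\infty]$ and, if $\sigma<\infty$, a random mark. Its *range* is the interval of finite $t$ with $P(\sigma\ge t)>0$. Its *hazard* is the measure

$$a(dt,e)=\frac{P(X\in dt\times\{e\})}{P(\sigma\ge t)}$$

on the range, and zero elsewhere. The hazard determines the law through the product integral

$$P(\sigma>t)=\prod_{s\le t}\Big(1-\sum_e a(ds,e)\Big) \tag{3}$$

(Andersen et al., 1993, Section II.6). Deleting some marks from $a$ can only increase this product, and what remains is again the hazard of an alarm. Conditioning on $\sigma>t$ restricts the hazard to $(t,\infty)$.

We also need the standard description of a compensator as a hazard (Jacod, 1975, Proposition 3.1).

**Fact 2.2** *Hazard formula*
Consider a marked point process with event times $T_1<T_2<\cdots$, and put $T_0=0$. Let $H_0$ be any random element, and let the *history* $H_n$ consist of $H_0$ and the first $n$ events. In the filtration generated by $H_0$ and the process, the compensator on $(T_n,T_{n+1}]$ is the conditional hazard of event $n+1$ given $H_n$.

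Unless stated otherwise, $H_0$ is the initial state. Events that never occur have time $\infty$.

## 3 GRAPHICAL REPRESENTATION

Let $G=(V,E)$ be a directed graph, possibly with cycles. We write $\mathrm{pa}(k)$ for the parents of $k$, $\mathrm{cl}(k)=\mathrm{pa}(k)\cup\{k\}$, and $\mathrm{An}(A)$ for $A$ together with its ancestors.

**Definition 3.1** *δ-separation*
Let $A,B,C$ be disjoint and let $W=\mathrm{An}(A\cup B\cup C)$. Restrict $G$ to $W$ and delete the edges that start in $B$. Then join any two vertices with a common child and forget all directions. Call the result $(G^B_W)^m$. We say that $C$ *δ-separates $A$ from $B$* if every path between $A$ and $B$ in this graph meets $C$.

**Definition 3.2** *Dynamic Markov properties*
With respect to $G$, the process $\mathbf Y$ has

- the *pairwise* property if $\{j\}\not\to\{k\}\mid V\setminus\{j,k\}$ whenever $j\neq k$ and $(j,k)\notin E$;
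- the *local* property if $\Lambda_k$ is $\mathcal F^{\mathrm{cl}(k)}$-predictable for every $k$;
- the *global* property if $A\not\to B\mid C$ whenever $C$ δ-separates $A$ from $B$.

## 4 RACES AND SEPARATION

### 4.1 A PROPERTY OF LOCAL INDEPENDENCE

**Lemma 4.1** *Race*
Let $\xi_1,\xi_2$ be independent. Let $X_i$ be an alarm determined by $\xi_i$, with time $\sigma_i$ and hazard $a_i$. Suppose that the two alarms use disjoint sets of marks and do not tie, that is, $P(\sigma_1=\sigma_2<\infty)=0$. Let $X$ be the earlier alarm.

(i) On its range, $X$ has hazard $a_1+a_2$.

(ii) Given $X$, the variables $\xi_1,\xi_2$ are independent. If alarm $i$ is beaten at time $t$, then $\xi_i$ has its original law conditioned on $\sigma_i>t$.

**Proof:** For a mark $e$ of the first alarm, independence gives

$$P(\xi_1\in F_1,\ \xi_2\in F_2,\ X\in dt\times\{e\})=P(\xi_1\in F_1,\ X_1\in dt\times\{e\})\;P(\xi_2\in F_2,\ \sigma_2>t).$$

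The same holds with the indices exchanged. The remaining case is the product event $\{\sigma_1=\infty\}\cap\{\sigma_2=\infty\}$. This proves (ii). For (i), omit $F_1$ and $F_2$. As there are no ties, we may replace $\sigma_2>t$ by $\sigma_2\ge t$. Now divide by $P(\sigma_1\ge t)P(\sigma_2\ge t)$. ∎

**Proposition 4.2** *Two groups*
Let $V_1,V_2\subset V$ be disjoint and let $S\subset W=V_1\cup V_2$. Suppose that $\Lambda_k$ is $\mathcal F^{V_i\cup S}$-predictable for all $k\in V_i$, $i=1,2$. Then $A\not\to B\mid S\setminus B$ for all $A\subset V_2\setminus S$ and $B\subset V_1\cap S$.

**Proof:** Call the events of $\mathbf Y_S$ *public*, and say that group $i$ *sees* $\mathbf Y_{V_i\cup S}$. By the restriction rule, the $\Lambda_k$ with $k\in V_i$ are compensators both in $\mathcal F^{V_i\cup S}$ and in $\mathcal F^W$. Apply Fact 2.2 to $\mathbf Y_{V_i\cup S}$. Once group $i$ has seen a history $h$, its compensators are given, up to and including the next event it sees, by a hazard $a_i^h$ on its own marks.

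*Step 1: the groups can be run on independent random numbers.* Let $\xi_1,\xi_2$ be independent, where $\xi_i$ consists of a copy of $\mathbf Y_{V_i}(0)$ and, independently, a sequence of independent uniform variables. Each group holds one alarm. At time 0, and whenever it sees an event, group $i$ uses its next uniform variable to draw a new alarm with hazard $a_i^h$, where $h$ is the history it has seen. The earlier of the two alarms becomes the next event. We prove by induction on $n$ that

(a) almost surely the first $n$ races have no tie, and the resulting history $H_n$ has the same law as for $\mathbf Y_W$;

(b) given $H_n$, the two alarms are independent, and their hazards $a_1,a_2$ are the current $a_i^h$ restricted to $(T_n,\infty)$.

For $n=0$ this holds because the initial states are independent. Assume it for $n$, and fix a value of $H_n$ with $T_n<\infty$, outside a null set. Let $D$ be the range of the next event of $\mathbf Y_W$ given this history. By Fact 2.2 for $\mathbf Y_W$, that event has hazard $a_1+a_2$ on $D$. By (1), $a_1$ and $a_2$ have no common atom in $D$. On $D$ its survival function (3) therefore factors into those of the two alarms, and so equals that of the earlier alarm.

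Hence the earlier alarm also has range $D$. A tie has probability zero, since it would require a common atom in $D$. By Lemma 4.1(i), the earlier alarm has the same hazard, and thus the same law, as the next event of $\mathbf Y_W$. This gives (a) for $n+1$. By Lemma 4.1(ii), the losing alarm is merely conditioned to be later than $T_{n+1}$. Every new alarm uses a fresh uniform variable, so (b) follows.

The proposition concerns only the law of $\mathbf Y_W$. We may therefore assume that $\mathbf Y_W$ is generated in this way.

*Step 2: the random numbers stay independent given the public history.* Let $Z_n$ be the history of $\mathbf Y_S$ up to its $n$th event, which occurs at time $\tau_n$. Run group $i$ by itself from $\xi_i$ and $Z_0$, showing it the other group's events listed in $Z_n$ and no others. Let $X_i$ be its first public event after $\tau_n$ in this run, with time $\infty$ if there is none. Then $X_i$ is a function of $(Z_n,\xi_i)$.

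Until $\tau_{n+1}$ both of these runs agree with the joint run. So the next public event is the earlier of $X_1$ and $X_2$, and by (a) they do not tie. We claim that

$$\xi_1\perp\!\!\!\perp\xi_2\mid Z_n\qquad\text{for all }n. \tag{4}$$

This holds for $n=0$, because $Z_0$ consists of a function of $\xi_1$ and a function of $\xi_2$. Lemma 4.1(ii), applied conditionally on $Z_n$, takes it from $n$ to $n+1$.

*Step 3: revealing $\xi_2$ does not help to predict group 1.* Condition on $(Z_n,\xi_2)$. Then $X_2$ is constant, and by (4) the hazard of $X_1$ depends on $Z_n$ alone. By Lemma 4.1(i), the next public event has this same hazard on its range, for the marks of group 1.

Now apply Fact 2.2 to $\mathbf Y_S$ with $H_0=(Z_0,\xi_2)$. It shows that the compensators of $B$ in the filtration $\sigma(\xi_2)\vee\mathcal F^S_t$ are given on $(\tau_n,\tau_{n+1}]$ by a function of $Z_n$. They are thus $\mathcal F^S$-predictable. The path of group 2 up to time $t$ is determined by $\xi_2$ and the public history up to $t$, so

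$$\mathcal F^S_t\subset\mathcal F_t^{A\cup S}\subset\sigma(\xi_2)\vee\mathcal F^S_t .$$

By the restriction rule, the same processes are the $\mathcal F^{A\cup S}$-compensators of $B$. ∎

### 4.2 A PROPERTY OF δ-SEPARATION

**Lemma 4.3** *Splitting the graph*
Suppose that $C$ δ-separates $A$ from $B$, and put $S=B\cup C$. Then $W=\mathrm{An}(A\cup S)$ can be partitioned into $V_1\supset B$ and $V_2\supset A$ so that $\mathrm{cl}(k)\subset V_i\cup S$ for all $k\in V_i$, $i=1,2$.

**Proof:** Let $R$ consist of $A$ and all vertices joined to $A$ in $(G^B_W)^m$ by a path avoiding $C$. Then $R$ is disjoint from $S$, and all its neighbours lie in $R\cup C$. Put

$$V_2=\{k\in W:\ \mathrm{cl}(k)\cap R\neq\emptyset\},\qquad V_1=W\setminus V_2,$$

so that $A\subset R\subset V_2$.

If $k\in V_2$, the set $\{k\}\cup(\mathrm{pa}(k)\setminus B)$ is complete in $(G^B_W)^m$ and meets $R$. It therefore lies in $R\cup C$. This gives $\mathrm{cl}(k)\subset V_2\cup S$. It also gives $V_2\subset R\cup C$, and hence $B\subset V_1$. If $k\in V_1$, then $\mathrm{cl}(k)\subset W\setminus R\subset V_1\cup C$. ∎

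**Theorem 4.4** *Equivalence of the dynamic Markov properties*
Let $\mathbf Y$ be as in Section 2.1 and assume (2). For every directed graph $G$ on $V$, the pairwise, local and global dynamic Markov properties are equivalent.

**Proof:** *Pairwise implies local.* For each $j\notin\mathrm{cl}(k)$, $\Lambda_k$ is $\mathcal F^{V\setminus\{j\}}$-predictable. These index sets intersect in $\mathrm{cl}(k)$, so (2) gives the claim.

*Local implies global.* Let $C$ δ-separate $A$ from $B$. By the local property, the sets $V_1,V_2,S$ of Lemma 4.3 satisfy the hypothesis of Proposition 4.2. Hence $A\not\to B\mid C$.

*Global implies pairwise.* Once the edges starting in $k$ are deleted, $k$ has no children. Its neighbours in $(G^{\{k\}}_V)^m$ are then just its parents. So $V\setminus\{j,k\}$ δ-separates $\{j\}$ from $\{k\}$ whenever $j\ne k$ and $(j,k)\notin E$. ∎

In the example of the Introduction, take $A=\{\text{orders}\}$, $B=\{\text{faults}\}$ and $C=\{\text{repairs}\}$. The graph $(G^B_W)^m$ is the path

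$$\text{orders}-\text{backlog}-\text{repairs}-\text{wear}-\text{faults}.$$

Lemma 4.3 returns the machine, $V_1=\{\text{wear, faults}\}$, and the workshop, $V_2=\{\text{orders, backlog, repairs}\}$. By Step 3, even all the random numbers of the workshop would not improve the prediction of faults from past faults and repairs.

## 5 DISCUSSION

In the graphoid proof the delicate point is right decomposition. It fails in general, so sufficient conditions must be established both for processes and for graphs, and then verified inside the induction. The present proof never discards a predicted process, and the issue does not arise. The graph is used to form two groups, and the probabilistic work reduces to the product formula in Lemma 4.1.

The proof also explains the asymmetry of δ-separation. Events of $B$ are public, so either group may react to them, and edges out of $B$ are harmless. Edges into $B$ matter because they decide which group produces these events.

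Condition (2) serves only to obtain the local property. The passage from the local to the global property holds for arbitrary compensators satisfying (1). For instance, one component may jump with probability one half exactly one time unit after a Poisson event of another. The law then has no density with respect to any process with independent components. The argument does rely on events arriving one after another, and it makes no claim about diffusions.

## APPENDIX: CERTAIN JUMPS

This appendix justifies the convention stated after (2). It is needed only for compensators with atoms, since continuous adapted processes are predictable. Put $N=\sum_eN_e$ and $\Lambda=\sum_e\Lambda_e$.

**Lemma A.1** *Adapted implies predictable*
Suppose that almost surely $\Delta\Lambda(t)<1$ for all $t$. Then every right-continuous, $\mathcal F^V$-predictable, $\mathcal F^A$-adapted process $L$ is $\mathcal F^A$-predictable.

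**Proof:** Let $T_n$ and $H_n$ refer to $\mathbf Y_A$. Adaptedness at rational times and right-continuity give measurable functions $g_n$ with $L(t)=g_n(H_n,t)$ on $[T_n,T_{n+1})$. Define $L'(0)=L(0)$ and $L'(t)=g_n(H_n,t)$ on $(T_n,T_{n+1}]$. Then $L'$ is $\mathcal F^A$-predictable. The set $J=\{L\ne L'\}$ is $\mathcal F^V$-predictable and contains only event times. Integrating up to the $m$th event of $\mathbf Y$ gives

$$0=\mathbb E\int 1_J\,d(N-\Lambda)=\mathbb E\int 1_J\,(1-\Delta\Lambda)\,dN .$$

Since $m$ is arbitrary, $J$ is almost surely empty. ∎

**Example A.2** *Failure of the adapted wording*
Three components $u,c,b$ start in state 0. Let $x,y$ be independent and uniform on $\{1,2,3\}$. At time 1, $u$ moves to $x$. At time 2, $c$ moves to $y$. At time 3, $c$ returns to 0 if and only if $x=y$. At time 4, $b$ jumps with probability $x/4$.

No two components are active at the same time, so (1) holds. Condition (2) holds as well. Indeed, a function of $x$ that is also a function of the path of $c$ is constant on each set $\{1,2,3\}\setminus\{y\}$, hence constant. Including $b$ changes nothing, since both its outcomes are possible for all $x,y$.

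The increment of $\Lambda_c$ at time 3 equals the jump itself, so $\Lambda_c$ is $\mathcal F^{\{c\}}$-adapted. With "adapted" in Definition 2.1, the pairwise property thus holds for the graph whose only edge is $u\to b$. In this graph the empty set δ-separates $c$ from $b$. Yet the $\mathcal F^{\{b,c\}}$-compensator of $b$ at time 4 equals $y/4$ on $\{x=y\}$, and so is not a function of the path of $b$.
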